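\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\intercal}}

\title{\textbf{On the null space of the representation constraint:\\ a smoothed analysis with noise of constant degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Representation-aware spectral clustering looks for clusters in a similarity graph while giving every individual a proportional share of representatives in each cluster. It does so by optimizing over the null space of a matrix built from a representation graph. Its published guarantees assume that this graph is regular and sufficiently rank deficient. We determine the null space for an \emph{arbitrary} representation graph with a fair clustering, after every individual has received a few additional random representatives. With high probability it is exactly the span of the cluster indicators. Hence the fair clustering is unique, and the algorithms of Gupta and Dukkipati return it without a single mistake, whatever the similarity graph. The degrees may be irregular, the cluster sizes may differ, and the number of clusters may grow polynomially. These statements follow from a smoothed invertibility theorem. In its simplest form, it says that for every symmetric integer matrix $W$, adding the adjacency matrix of a random $3$-regular graph gives an invertible matrix with probability $1-O(N^{-c})$, unless the all-ones vector is a null vector. Nothing is assumed about the norm, sparsity or rank of $W$, and degree three is the smallest that works.
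\end{abstract}

\section{Introduction}

A constraint on a clustering algorithm is useful only if we understand which solutions it leaves available. For population-level fairness this is easy. Balancing a few protected groups \citep{Chi17,Kle19} imposes a few linear equations, and spectral clustering keeps nearly the whole space in which to search. \citet{GD22a,GD22b} proposed an individual-level constraint instead. Each of the $N$ nodes has a set of representatives, given by a \emph{representation graph}, and these must be spread proportionally over the clusters. There are now $N$ equations in $N$ unknowns, and the behavior of the resulting algorithms is governed by the solution space. In this paper we compute that space for representation graphs that are adversarial apart from a small random part.

\subsection{Problem setting and applications}

Let $R$ be the adjacency matrix of the representation graph, and let $\G$ be the similarity graph that is to be split into $K$ clusters. The algorithms \textsc{URepSC} and \textsc{NRepSC} of \citet{GD22a} run spectral clustering on $\G$ inside the null space of $R(I-\one\one\T/N)$. That paper proves weak consistency when $R$ is regular and has rank at most $N-K$, the clusters have equal sizes, and $\G$ comes from a block model with a large enough eigengap. It asks how the algorithms behave under weaker assumptions on $R$.

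We study this question by smoothed analysis. An adversary chooses any representation graph for which the planted clusters are fair. Then every individual receives a few more representatives, drawn at random in a way that keeps the planted clusters fair. The adversarial part can encode protected groups, geography, or any other structure. The random part models personal ties that no attribute explains.

\begin{example}
Let $K=3$. Divide the population into protected groups of size $o(N)$, each split evenly among the planted clusters, and let the members of a group represent one another. Every clustering that splits each group evenly is fair, so there are exponentially many fair clusterings. Now give every individual one random representative in each cluster, from outside their own group. By Theorem~\ref{thm:fair}, with high probability only one fair clustering into three parts survives.
\end{example}

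\subsection{Contributions and results}

First, we prove a smoothed invertibility theorem for noise of constant degree (Theorem~\ref{thm:main}). Let $W$ be any symmetric matrix with integer or, more generally, dyadic entries. Let $P$ be a random $d$-regular graph, $d\ge3$, with a prescribed connected, non-bipartite pattern of degrees between clusters. Then, except with polynomially small probability, every null vector of $W+P$ is constant on each cluster. The bound does not depend on $W$. To our knowledge this is new even with a single cluster.

Second, we deduce a complete description of \textsc{URepSC} and \textsc{NRepSC} on smoothed representation graphs (Theorem~\ref{thm:fair}). Their search space has dimension exactly $K$, and they recover every label. No regularity assumption, eigengap, or model for $\G$ is needed.

Third, we show that uniqueness survives if a small fraction of the individuals are exempted from the constraint (Theorem~\ref{thm:stable}). For fixed parameters, any set that is far from every union of planted clusters is unfair to a constant fraction of the population.

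The proofs of the technical lemmas are in Appendix~\ref{app}.

\subsection{Related results}

\citet{Kle19} proved consistency of spectral clustering under group constraints, and \citet{GD22a,GD22b} extended this to regular representation graphs. \citet{BH20} observed that a few fairness constraints can help exact inference. When the adversarial part is absent, our graphs are instances of the regular, or equitable, block model \citep{Bri16,Bar17} and include random lifts. The clusters of such a graph give exact eigenvectors. \citet{Bar17} proposed recovering the clusters from them and supported the proposal numerically, and \citet{KY24} note that the corresponding eigenvalues reveal a noiseless lift.

Invertibility of random regular graphs of fixed degree was proved by \citet{Hua21} and \citet{Mes20}; see also \citet{NW18}, and \citet{Son26} and \citet{Sing26} for recent work on the singularity problem. There has also been recent progress on the spectra of these graphs, including bulk universality \citep{HHW26,OAI26} and, for digraphs, the oriented Kesten--McKay law \citep{HH26}. In our notation these works concern $W=0$ or a multiple of the identity. The matrix is then sparse and locally tree-like, and its law is invariant under relabeling the nodes. A general $W$ destroys all three properties.

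General deterministic shifts are the subject of smoothed analysis. The results we know of use independent noise entries \citep{SST06,TV10,Ngu12}, or regular digraphs of at least polylogarithmic degree \citep{Coo19}. They also bound the least singular value, which we do not. Noise with independent entries and constant average degree cannot give our theorem, because it leaves some rows untouched.

Our proof borrows several ideas. Counting null vectors modulo a prime is the approach of \citet{Hua21} and \citet{Mes20}. Comparing the entropies of stars and edges goes back to \citet{Bow10} and \citet{BS18}. We use switchings as in \citet{MW90}, and we follow the rank under small random changes in the spirit of \citet{CTV06}. Two steps make a general $W$ tractable. One is an entropy bound that holds for every right-hand side, so that $W$ drops out. The other turns this bound, which is accurate only on the exponential scale, into an exact statement about the rank.

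\section{Notation and preliminaries}

The nodes are $[N]=\{1,\dots,N\}$, and $\C_1,\dots,\C_K$ is a fixed partition into clusters. We put $n_a=|\C_a|$ and $n=\min_a n_a$. The indicator vector of a set $\C$ is $\one_{\C}$. A vector is \emph{cluster-constant} if it lies in
\[
U=\operatorname{span}\{\one_{\C_1},\dots,\one_{\C_K}\}.
\]
We identify graphs with their adjacency matrices. A number is \emph{dyadic} if it lies in $\Z[1/2]$. This covers all integers and all binary floating-point numbers. Dyadic numbers can be reduced modulo any odd prime. Since our matrices are rational, their kernels may be computed over $\Q$. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms. All constants hidden in $O(\cdot)$ are absolute.

\subsection{The representation constraint}

A set $\C$ is \emph{fair to individual $i$} with respect to $R$ if
\begin{equation}\label{eq:fair}
(R\one_{\C})_i=\frac{|\C|}{N}\,(R\one)_i .
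\end{equation}
A clustering is \emph{fair} if each of its parts is fair to everyone. This is the representation constraint of \citet{GD22a}. Equivalently, the indicator of each part lies in
\[
\mathcal N(R)=\ker\big(R(I-\one\one\T/N)\big).
\]

\subsection{Representation-aware spectral clustering}\label{sec:alg}

Let the columns of $Y$ be an orthonormal basis of $\mathcal N(R)$, and let $L_\G$ and $D_\G$ be the Laplacian and degree matrix of $\G$. \textsc{URepSC} minimizes $\operatorname{trace}(Z\T Y\T L_\G YZ)$ over matrices $Z$ with $K$ columns and $Z\T Z=I$. \textsc{NRepSC} uses the normalization $Z\T Y\T D_\G YZ=I$ instead, and is defined when $\G$ has no isolated node. Both then apply $k$-means to the rows of $YZ$. We allow any $k$-means routine with a finite approximation ratio.

\section{Smoothed representation graphs}

\subsection{The random layer}

A \emph{pattern of degree $d$} is a $K\times K$ matrix $B$ of nonnegative integers with row sums $d$, such that $n_aB_{ab}=n_bB_{ba}$ and $n_aB_{aa}$ is even for all $a,b$. Join $a$ and $b$ when $B_{ab}>0$. We call $B$ \emph{aperiodic} if the resulting graph is connected and not bipartite, where a loop counts as an odd cycle. In that case any two indices are joined by a walk of even length.

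\begin{definition}[Random layer]\label{def:layer}
Let $B$ be a pattern, and let $F$ be a graph of forbidden pairs with maximum degree $\Delta\ge0$. The \emph{random layer} $P$ is uniform among the simple graphs that share no edge with $F$ and in which every node of $\C_a$ has exactly $B_{ab}$ neighbors in $\C_b$, for all $a,b$.
\end{definition}

Our bounds involve the two parameters
\begin{equation}\label{eq:par}
D=\frac{dN}{n},\qquad \eta=\frac{\Delta+1}{N}.
\end{equation}
For equal clusters, $D=dK$. We assume that at least one graph as in Definition~\ref{def:layer} exists. By Lemma~\ref{lem:conf}, this is automatic when $\eta\le 1/(32D^4)$.

\subsection{Perturbing a representation graph}

\begin{definition}[Smoothed representation graph]\label{def:smooth}
Suppose that $n_a=m_aN/m$ for positive integers $m_a$ with sum $m$. Let $R_0$ be any symmetric matrix with nonnegative dyadic entries for which $\C_1,\dots,\C_K$ is fair. Fix $\iota\in\{0,1\}$, put $B_{ab}=m_b-\iota\,\one\{a=b\}$, and assume that each $n_aB_{aa}$ is even. The \emph{smoothed representation graph} is
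\[
R=R_0+\iota I+P,
\]
where $P$ is the random layer with pattern $B$.
\end{definition}

Every individual thus gains $m_b$ representatives in $\C_b$. When $\iota=1$, one of these is the individual. The layer has degree $d=m-\iota$, we have $D\le m^2$, and the planted clustering is fair for $R$. Three cases are of particular interest.

\begin{itemize}
\item If $R_0$ is a $0/1$ matrix, $\iota=0$, and $F$ consists of the edges of $R_0$, then $R$ is again a $0/1$ matrix.
\item If $F$ is empty, a representative who is named twice counts twice. Then $\eta=1/N$, however dense $R_0$ is.
\item If $R_0=0$, $F$ is empty, $\iota=1$ and $m_a=m/K$, then $R$ is uniform among the $m$-regular graphs that satisfy Assumption~4.1 of \citet{GD22a}.
\end{itemize}

\section{Analysis}

\subsection{Main results}

\begin{theorem}[Smoothed invertibility]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $P$ be a random layer whose pattern is aperiodic and has degree $d\ge3$. Then for every symmetric $N\times N$ matrix $W$ with dyadic entries,
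\[
\Prob\big(\ker(W+P)\subseteq U\big)\ \ge\ 1-C\,D^{1/5}\eta^{1/500}.
\]
\end{theorem}

Since $P\one_{\C_b}=\sum_aB_{ab}\one_{\C_a}$, the restriction of $W+P$ to $U$ is not random. So the theorem says that, with high probability, the only null vectors are those present for every outcome of $P$.

\begin{theorem}[Exact recovery]\label{thm:fair}
Let $R$ be a smoothed representation graph with $m-\iota\ge3$. With probability at least $1-CD^{1/5}\eta^{1/500}$, all of the following hold.
\begin{enumerate}
\item $\mathcal N(R)=U$ and $\operatorname{rank}R=N-K+1$.
\item Every part of every fair clustering is a union of planted clusters. In particular, the planted clustering is the only fair one with $K$ parts.
\item For every similarity graph $\G$ on which they are defined, \textsc{URepSC} and \textsc{NRepSC} return exactly $\C_1,\dots,\C_K$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Stability]\label{thm:stable}
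There is an absolute constant $c>0$ with the following property. Let $R$ be as in Theorem~\ref{thm:fair}, let $0<\delta<1$, and suppose that $\eta\le c\delta^4/D^8$. With probability at least $1-\exp(-c\delta^2N/D)$, every set that differs from each union of planted clusters in more than $\delta N$ nodes is unfair to at least $c\delta^4N/D^2$ individuals.
\end{theorem}

Taking $K=1$ and $F$ empty in Theorem~\ref{thm:main} gives the statement in the abstract.

\begin{corollary}
Let $P$ be a uniformly random simple $d$-regular graph on $N$ nodes, with $d\ge3$. Let $W$ be a symmetric integer matrix with $W\one\ne-d\one$. Then $W+P$ is singular with probability at most $Cd^{1/5}N^{-1/500}$.
\end{corollary}

\subsection{Discussion}

The failure probability in Theorem~\ref{thm:fair} tends to zero whenever $m=o\big((N/(\Delta+1))^{1/200}\big)$. For fixed $m$, this covers all $0/1$ graphs $R_0$ of maximum degree $o(N)$, and all $R_0$ if multiplicities are allowed. For $K\ge3$ equal clusters, one random representative per cluster is enough. The graph $\G$ may even be chosen after $R$ has been revealed.

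The rank $N-K+1$ exceeds the bound $N-K$ assumed by \citet{GD22a}. Their algorithms remain well defined, but the projected Laplacian is $K\times K$ and there is no eigengap to speak of. Their theorems therefore address a different regime from ours. By the third case after Definition~\ref{def:smooth}, for fixed degree $m\ge4$ our regime contains all but a vanishing fraction of the graphs that satisfy their Assumption~4.1.

Three of our hypotheses cannot be dropped.

\paragraph*{Degree at least three} Take $K=m=3$, $\iota=1$, $R_0=0$ and $F$ empty. Then $P$ consists of three perfect matchings whose composition is a uniform permutation of $\C_1$, so it is disconnected with probability $1-3/N$. Restricting $\one_{\C_1}-\one_{\C_2}$ to one component then gives a null vector of $R$ outside $U$. With $K=1$, a random $2$-regular graph contains with high probability a cycle whose length is divisible by four, and such a cycle is singular.

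\paragraph*{Aperiodicity} Let $K=2$, $B_{12}=B_{21}=d$ and $B_{11}=B_{22}=0$. Let $W$ have zero diagonal blocks and upper right block $-d\one e_1\T$. The upper right block of $W+P$ is square and annihilates $\one$, so it has a left null vector. That vector is not constant, and it yields a null vector of $W+P$ outside $U$.

\paragraph*{An oblivious adversary} With $\iota=0$, an adversary who sees $P$ can choose $R_0=\one\one\T-P$. Then every clustering is fair.

\subsection{Proof of Theorems~\ref{thm:main}, \ref{thm:fair} and \ref{thm:stable}}

Write $M=W+P$, and let
\[
\kappa(M)=\dim\ker M-\dim(U\cap\ker M).
\]
We must show that $\kappa(M)=0$ with high probability. The proof has three steps.
\begin{enumerate}
\item We show that, modulo a prime, a vector that $M$ almost annihilates is either cluster-constant or equidistributed along the edges of $P$ (Lemmas~\ref{lem:dich} and~\ref{lem:sparse}).
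\item We deduce that rational vectors of this kind, if independent modulo $U$, satisfy no low-degree polynomial relation on a noticeable fraction of the edges (Lemma~\ref{lem:gen}).
\item We conclude that a random switching of two edges almost always lowers $\kappa$ when it is positive, and almost never raises it (Lemma~\ref{lem:bad}). Switching is reversible, so $\kappa$ must usually be zero.
\end{enumerate}

We generate $P$ as follows. Give every node of $\C_a$ exactly $B_{ab}$ half-edges of \emph{type} $(a,b)$. A \emph{configuration} pairs all half-edges so that type $(a,b)$ is paired with type $(b,a)$. It is \emph{admissible} if it has no loop, no two parallel pairs, and no pair along an edge of $F$. Every graph in Definition~\ref{def:layer} arises from the same number of admissible configurations. We may therefore take $\Prob$ to be uniform on admissible configurations. We write $\Prob_0$ for the uniform law on all configurations.

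Let $E_{ab}$ be the set of ordered pairs $(i,j)\in\C_a\times\C_b$ with $P_{ij}=1$. Fix once and for all a type $(a_*,b_*)$ with $B_{a_*b_*}>0$. A \emph{random edge} is obtained by choosing a uniform half-edge of this type, independently of everything else, and following it. Given $P$, it is uniform in $E_{a_*b_*}$, and each endpoint is uniform in its cluster.

A \emph{random switching} takes two random edges $(i,j)$ and $(k,l)$ and exchanges the partners of the two chosen half-edges. This creates $(i,l)$ and $(k,j)$. The switching is \emph{rejected} unless $i,j,k,l$ are distinct and the result is admissible. Let $P^*$ be the resulting graph, with $P^*=P$ on rejection. Finally, put
\[
\Lambda=4d(d+\Delta+1)\le 8d^2\eta N .
\]

\begin{lemma}\label{lem:conf}
Suppose that $\eta\le1/(32D^4)$.
\begin{enumerate}
\item[(a)] $\Prob_0(\text{admissible})\ge e^{-2D\Lambda}$.
\item[(b)] Under $\Prob$, conditionally on the presence of any set of at most $n/8$ pairs, two given further half-edges are paired with probability at most $2/n$.
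\item[(c)] A random switching is rejected with probability at most $\Lambda/n$, and $(P,P^*)$ has the same law as $(P^*,P)$.
\end{enumerate}
\end{lemma}

For a prime $p$, let $\omega=e^{2\pi\sqrt{-1}/p}$. For $v,v'\in\F_p^N$ define
\[
\beta_a(v)=\Big|\frac1{n_a}\sum_{i\in\C_a}\omega^{v_i}\Big|,\qquad
\beta_{ab}(v,v')=\Big|\frac1{|E_{ab}|}\sum_{(i,j)\in E_{ab}}\omega^{v_i+v'_j}\Big|.
\]
The next lemma does not mention $W$. It applies whenever $Pv$ is confined to a short list that is fixed in advance, however that list depends on $v$.

\begin{lemma}\label{lem:dich}
Suppose that $\eta\le1/(32D^4)$. Let $p$ be a prime and $0<\epsilon\le1/2$. For each $v\in\F_p^N$ let $\mathcal Y(v)\subseteq\F_p^N$ be a deterministic set of at most $Q$ vectors, and call $v$ \emph{listed} if $Pv\in\mathcal Y(v)$. Except with probability at most
\begin{equation}\label{eq:dich}
Q^2\,(dN+1)^{3K^2p^8}\exp\Big(2D\Lambda-\frac{\epsilon^2N}{288D}\Big),
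\end{equation}
every listed $v$ satisfies at least one of the following.
\begin{enumerate}
\item[(i)] $v$ differs from a cluster-constant vector in at most $p^2\epsilon N/4$ coordinates.
\item[(ii)] $\beta_a(v)\le\epsilon$ for all $a$, and $\beta_{ab}(v,v')\le\epsilon$ for all listed $v'$ and all $a,b$ with $B_{ab}>0$.
\end{enumerate}
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Let $p_0$ be a sufficiently large absolute constant. If $\eta^{-1/100}<2\max(D,p_0)$, then $D^{1/5}\eta^{1/500}\ge(2p_0)^{-1/5}$, and the theorem is trivial for large $C$. Otherwise, Bertrand's postulate gives a prime $p$ between $\frac12\eta^{-1/100}$ and $\eta^{-1/100}$. It satisfies
\begin{equation}\label{eq:p}
p\ge\max(D,p_0),\qquad \eta\le p^{-100},\qquad N\ge p^{100}.
\end{equation}
Lemmas~\ref{lem:sparse}--\ref{lem:bad} assume \eqref{eq:p}. Note that $d\le p$, $K\le p/3$ and $n\ge3N/p$.

For $S\subseteq[N]$, let $\Q^S$ denote the rational vectors supported on $S$, and define
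\[
L_S=MU+\Q^S,\qquad V_S=\{v\in\Q^N: Mv\in L_S\}.
\]
The space $V_S$ consists of the vectors that $M$ almost annihilates. It contains $U$ and $\ker M$. Let $\bar L_S\subseteq\F_p^N$ be the reduction of $L_S\cap\Z^N$ modulo $p$. This is a subspace of dimension at most $K+|S|$, and it contains the reduction of every dyadic vector of $L_S$. For a given $S$, neither $L_S$ nor $\bar L_S$ depends on $P$.

Draw seven random edges $(k_0,l_0),\dots,(k_6,l_6)$, which we call the \emph{reference edges}. From now on, $S$ is the set of their endpoints.

\begin{lemma}\label{lem:sparse}
With probability $1-O(1/p)$, we have $|S|=14$ and $MU\cap\Q^S=\{0\}$, and no nonzero $t\in\F_p^N$ with at most $p^{-36}N$ nonzero coordinates satisfies $Mt\in\bar L_S$.
\end{lemma}

\begin{lemma}\label{lem:gen}
With probability $1-O(1/p)$ over $P$ and the reference edges, the conclusions of Lemma~\ref{lem:sparse} hold together with the following. Let $v^1,\dots,v^r\in V_S$ be linearly independent modulo $U$, where $r\le9$. Let $f$ be a nonzero rational polynomial in $2r$ variables. Then
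\[
f(v^1_i,\dots,v^r_i,\,v^1_j,\dots,v^r_j)=0
\]
for at most a fraction $2\deg(f)/p$ of the pairs $(i,j)\in E_{a_*b_*}$.
\end{lemma}

The conclusion holds for all such vectors and polynomials simultaneously, so they may depend on $P$ and on the reference edges.

An accepted switching of $(i,j)$ and $(k,l)$ turns $M$ into
\begin{equation}\label{eq:switch}
M'=M-uw\T-wu\T,\qquad u=e_i-e_k,\quad w=e_j-e_l .
\end{equation}
We define $M'$ by this formula whether or not the switching is accepted. Both $u$ and $w$ are orthogonal to $U$, so $M'$ and $M$ agree on $U$. Call the two edges a \emph{bad pair} if $\kappa(M')\ge\max\{\kappa(M),1\}$.

\begin{lemma}\label{lem:bad}
Two random edges form a bad pair with probability $O(p^{-1/5})$.
\end{lemma}

We can now finish the proof. Let $\kappa=\kappa(W+P)$ and $\kappa^*=\kappa(W+P^*)$. If $\kappa\ge1$, the pair is not bad, and the switching is accepted, then $\kappa^*<\kappa$. If $\kappa^*>\kappa$, then the pair is bad. By Lemma~\ref{lem:conf}(c), $\Prob(\kappa^*<\kappa)=\Prob(\kappa^*>\kappa)$. Therefore
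\[
\Prob(\kappa\ge1)\le\Prob(\text{bad})+\frac{\Lambda}{n}+\Prob(\kappa^*<\kappa)
\le2\,\Prob(\text{bad})+\frac{\Lambda}{n}=O(p^{-1/5})=O(\eta^{1/500}).
\]
This proves Theorem~\ref{thm:main}. \qed

\subsubsection{Proof of Theorem~\ref{thm:fair}}

All off-diagonal entries of the pattern in Definition~\ref{def:smooth} are positive. If $K\ge3$, its graph contains a triangle. If $K\le2$, then $m-\iota\ge3$ forces a positive diagonal entry. The pattern is therefore aperiodic. Theorem~\ref{thm:main} with $W=R_0+\iota I$ gives $\ker R\subseteq U$ with the stated probability. We work on this event.

Fairness of the planted clustering gives $U\subseteq\mathcal N(R)$. Conversely, if $x\in\mathcal N(R)$, then $x-(\one\T x/N)\one\in\ker R\subseteq U$, so $x\in U$. Next, $\ker R$ contains $U\cap\one^\perp$ but not $\one$, so it has dimension $K-1$. This proves the first claim. The second follows because the indicator of each part of a fair clustering lies in $\mathcal N(R)=U$.

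For the third claim, the matrix $Y$ of Section~\ref{sec:alg} has $K$ columns. Under either normalization $Z$ is then square and invertible, so the columns of $YZ$ form a basis of $U$. Two rows of $YZ$ are thus equal exactly when the two nodes lie in the same planted cluster. The planted clustering has $k$-means cost zero, and it is the only clustering into at most $K$ parts that does. Any routine with a finite approximation ratio returns it. \qed

\subsubsection{Proof of Theorem~\ref{thm:stable}}

Put $W=R_0+\iota I$, $p=3$, $\epsilon=\delta/3$ and $\gamma=c\delta^4/D^2$. The vector $R\one=W\one+d\one$ is deterministic. By \eqref{eq:fair}, a set $\C$ is fair to $i$ exactly when
\[
(P\one_{\C})_i=\frac{|\C|}{N}(R\one)_i-(W\one_{\C})_i .
\]
Define $y(\C)\in\F_3^N$ by reducing the right side modulo $3$ where it is an integer, and by putting $0$ elsewhere. Let $\mathcal Y(\one_{\C})$ be the Hamming ball of radius $\gamma N$ around $y(\C)$. Give the empty list to vectors that are not $0/1$ valued. We may take $Q=(2e/\gamma)^{\gamma N}$, and every set that is unfair to fewer than $\gamma N$ individuals has a listed indicator.

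We have $\log Q=O(\sqrt\gamma\,N)$. Since $1/N\le\eta\le1$, we also have $K^2\log(dN+1)+D\Lambda=O(D^3\sqrt\eta\,N)$. Both quantities are $O(\sqrt c\,\delta^2N/D)$. For small $c$, the bound \eqref{eq:dich} is therefore at most $\exp(-c\delta^2N/D)$.

Every convex combination of $1$ and $\omega=e^{2\pi\sqrt{-1}/3}$ has modulus at least $1/2>\epsilon$. So a listed indicator cannot satisfy alternative (ii) of Lemma~\ref{lem:dich}. By (i), it is within $9\epsilon N/4\le\delta N$ coordinates of a cluster-constant vector. A nearest such vector is $0/1$ valued, and hence is the indicator of a union of clusters. \qed

\section{Conclusion}

We determined the search space of representation-aware spectral clustering for every representation graph with a fair clustering, after a sparse random perturbation. The result gives exact recovery with no assumption on the similarity graph. It also shows a limitation of the exact constraint: once a few idiosyncratic representatives are present, the similarity graph has no influence on the output. For that graph to matter, the constraint has to be relaxed, for instance by the low-rank approximation used in the experiments of \citet{GD22a}. Two questions remain open.

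\paragraph*{Conditioning} Our results concern the exact null space, which rational Gaussian elimination computes in polynomial time. We do not bound the smallest nonzero singular value of $W+P$. A bound of the form $N^{-O(1)}$, for $W$ of polynomial norm, would justify computing in low precision.

\paragraph*{Real weights} Reduction modulo a prime is the only reason for requiring dyadic entries. We expect Theorem~\ref{thm:main} to hold for all real symmetric $W$, but our proof does not give this.

\appendix

\section{Proofs of the technical lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:conf}}

The hypothesis gives $3D\Lambda\le24D^3\eta N\le3N/(4D)\le n/4$. Every type that occurs has at least $n$ half-edges.

In a configuration, write $\bar h$ for the partner of a half-edge $h$. Call two nodes \emph{close} if they are equal, adjacent in the configuration, or adjacent in $F$. Each node is close to at most $d+\Delta+1$ nodes. Call a half-edge $h'$ of the same type as $h$ \emph{far from $h$} if no endpoint of $\{h',\bar h'\}$ is close to an endpoint of $\{h,\bar h\}$. At most $\Lambda$ half-edges of this type fail to be far from $h$. Suppose that $h'$ is far from $h$ and does not lie in a loop. Then switching to $\{h,\bar h'\}$ and $\{h',\bar h\}$ creates two pairs that are not loops, are not forbidden, and are not parallel to any other pair. The new configuration, together with $h$ and $\bar h$, determines the old configuration and $h'$.

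\emph{(a)} Call a pair \emph{defective} if it is a loop, is forbidden, or is parallel to another pair. Under $\Prob_0$, two given half-edges are paired with probability at most $2/n$, even conditionally on one other pair. So a given half-edge lies in a defective pair with probability at most $2(d(\Delta+1)+d^2)/n$. The expected number of defective pairs is therefore at most $D\Lambda/2$. By Markov's inequality, at least half of all configurations have at most $J=\lfloor D\Lambda\rfloor$ of them.

Let $s_j$ count the configurations with at most $j$ defective pairs, and let $1\le j\le J$. In a configuration with exactly $j$ defective pairs, choose $h$ in a defective pair, and choose $h'$ far from $h$ and not in a loop. There are at least $j(n-\Lambda-2J)\ge jn/2$ choices, and each switching lowers the number of defective pairs. The nodes of $h$ and $\bar h$ are still close afterwards, so each outcome arises at most $dN\cdot d(d+\Delta+1)=dN\Lambda/4$ times. Hence
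\[
s_j\le\Big(1+\frac{D\Lambda}{2j}\Big)s_{j-1}\le\Big(1+\frac Jj\Big)s_{j-1}.
\]
It follows that $s_J\le\binom{2J}{J}s_0\le4^Js_0$, and $\Prob_0(\text{admissible})\ge4^{-J}/2\ge e^{-2D\Lambda}$.

\emph{(b)} Consider an admissible configuration containing the given pairs and a further pair $\{h,\bar h\}$. At least $n-\Lambda-n/4\ge n/2$ half-edges $h'$ are far from $h$ and lie outside the given pairs. Each switching produces an admissible configuration containing the given pairs, and no configuration is produced twice.

\emph{(c)} The switching of $h$ and $h'$ is accepted whenever $h'$ is far from $h$. For fixed $h$ and $h'$, the operation of switching unless rejected is an involution on the admissible configurations. Both claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:dich}}

We work under $\Prob_0$ and pay the factor $e^{2D\Lambda}$ from Lemma~\ref{lem:conf}(a) at the end. Under $\Prob_0$, both $Pv$ and the averages over $E_{ab}$ are computed by summing over half-edges.

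\paragraph*{Markings} Fix $v,v'$, and fix $y\in\mathcal Y(v)$ and $y'\in\mathcal Y(v')$. Give node $i$ the \emph{label} $(v_i,v'_i,y_i,y'_i)\in\F_p^4$. We call the first two coordinates of a label its \emph{value} and the last two its \emph{target}. Let $\sigma_a$ be the empirical law of the labels on $\C_a$. Let $h_a$ be the entropy of the empirical law of the values on $\C_a$. It depends only on $v$ and $v'$.

A \emph{marking} assigns an element of $\F_p^4$ to each half-edge. A configuration induces a marking, in which each half-edge receives the label of the node at its other end. The \emph{profile} of a marking is the family $\mu=(\mu_{ab})$, where $\mu_{ab}$ is the empirical law of (own label, mark) over the half-edges of type $(a,b)$. The profile of the induced marking determines all $\beta_a(v)$ and $\beta_{ab}(v,v')$.

Fix the profile $\mu$ of some configuration with $Pv=y$ and $Pv'=y'$. Then $\mu_{ba}$ is the transpose of $\mu_{ab}$, and $\mu_{ab}$ has marginals $\sigma_a$ and $\sigma_b$. Let $I_{ab}=H(\sigma_a)+H(\sigma_b)-H(\mu_{ab})$ be its mutual information. Let $\mathcal M$ be the set of markings with profile $\mu$ in which, at every node, the values of the marks add up to the node's target. Let $\mathcal A$ be the event that $Pv=y$, $Pv'=y'$ and the profile is $\mu$. This is the event that the induced marking lies in $\mathcal M$.

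\paragraph*{The probability of one marking} For a type $(a,b)$, let $q=n_aB_{ab}$ and $q_{xx'}=q\,\mu_{ab}(x,x')$. If $a\ne b$, the pairing between $\C_a$ and $\C_b$ agrees with a given marking in $\mathcal M$ with probability
\[
\frac{\prod_{x,x'}q_{xx'}!}{q!}\le(q+1)^{p^8}e^{-qH(\mu_{ab})},
\]
by the usual lower bound on multinomial coefficients. If $a=b$, the probability is
\[
\frac{\prod_{x<x'}q_{xx'}!\,\prod_x(q_{xx}-1)!!}{(q-1)!!}
\le\Big((q+1)\frac{\prod_{x,x'}q_{xx'}!}{q!}\Big)^{1/2},
\]
because $k!/(k+1)\le((k-1)!!)^2\le k!$ for even $k$. Different unordered pairs $\{a,b\}$ are independent, so
\begin{equation}\label{eq:one}
\Prob_0(\mathcal A)\le|\mathcal M|\,(dN+1)^{K^2p^8}\exp\Big(-\frac12\sum_{a,b}n_aB_{ab}H(\mu_{ab})\Big).
\end{equation}

\paragraph*{The number of markings} Fix $a$. Order the half-edges at each node of $\C_a$ so that the $k$th has type $(a,b_k)$. Choose a uniform marking in $\mathcal M$ and an independent uniform node of $\C_a$. Let $X$ be the label of the node, and let $X_1,\dots,X_d$ be its marks. The average of the laws of $(X,X_k)$ over those $k$ with $b_k=b$ is $\mu_{ab}$. Writing $H_a$ for entropies in this experiment, subadditivity and concavity give
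\begin{equation}\label{eq:count}
\log|\mathcal M|\le\sum_an_aH_a(X_1,\dots,X_d\mid X).
\end{equation}
Let $X_{-k}=(X_l)_{l\ne k}$, and define
\[
J_{a,k}=\mathrm{KL}\Big(\operatorname{law}(X,X_{-k})\ \Big\|\ \sigma_a\otimes\bigotimes_{l\ne k}\sigma_{b_l}\Big),\qquad J_a=\frac1d\sum_{k=1}^dJ_{a,k}.
\]
Since $\sum_l\E[-\log\sigma_{b_l}(X_l)]=\sum_bB_{ab}H(\sigma_b)$, we have
\begin{equation}\label{eq:J}
J_a=\frac{d-1}{d}\sum_bB_{ab}H(\sigma_b)-\frac1d\sum_kH_a(X_{-k}\mid X).
\end{equation}
Now $H_a(X_{-k}\mid X)\le\sum_{l\ne k}H_a(X_l\mid X)$. By concavity of conditional entropy, $\sum_lH_a(X_l\mid X)\le\sum_bB_{ab}(H(\sigma_b)-I_{ab})$. As $d\ge3$, this yields
\begin{equation}\label{eq:JI}
J_a\ge\frac{d-1}{d}\sum_bB_{ab}I_{ab}\ge\frac23\sum_bB_{ab}I_{ab}.
\end{equation}
The value of $X_k$ is determined by $X$ and $X_{-k}$, because the values add up to the target. Hence
\[
H_a(X_1,\dots,X_d\mid X)\le H_a(X_{-k}\mid X)+H_a(X_k\mid\text{value of }X_k).
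\]
By concavity, the last terms sum over $k$ to at most $\sum_bB_{ab}(H(\sigma_b)-h_b)$. Averaging over $k$ and using \eqref{eq:J}, we obtain
\begin{equation}\label{eq:star}
H_a(X_1,\dots,X_d\mid X)\le\sum_bB_{ab}\Big(H(\sigma_b)-\frac{h_b}{d}\Big)-J_a .
\end{equation}
Combine \eqref{eq:one}, \eqref{eq:count} and \eqref{eq:star}. The terms $H(\sigma_b)$ cancel, because $n_aB_{ab}$ is symmetric in $a$ and $b$. Also $\sum_an_aB_{ab}=dn_b$. What remains in the exponent is $-\sum_an_ah_a-\sum_an_a(J_a-\frac12\sum_bB_{ab}I_{ab})$. By \eqref{eq:JI},
\begin{equation}\label{eq:key}
\Prob_0(\mathcal A)\le(dN+1)^{K^2p^8}\exp\Big(-\sum_an_ah_a-\frac14\sum_an_aJ_a\Big).
\end{equation}

\paragraph*{Profiles with small divergence} Put $\tau=\epsilon/6\le1/12$, and suppose that
\begin{equation}\label{eq:small}
\frac14\sum_an_aJ_a\le\frac{\epsilon^2N}{288D}.
\end{equation}
Then $J_{a,k}\le dJ_a\le\tau^2/2$ for all $a$ and $k$. By Pinsker's inequality, for any function of $(X,X_{-k})$ of modulus at most one, its expectation is within $\tau$ of its expectation under the product law.

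Write $\beta_b=\beta_b(v)$, and write $v(\cdot)$, $v'(\cdot)$ and $y(\cdot)$ for the corresponding coordinates of a label. In the experiment for cluster $a$,
\[
\omega^{v(X_k)}=\omega^{y(X)}\prod_{l\ne k}\omega^{-v(X_l)}.
\]
The right side is a function of $(X,X_{-k})$. The left side is a function of $X_{-l}$ for any $l\ne k$. Taking expectations and moduli gives
\[
\beta_{b_k}\le\prod_{l\ne k}\beta_{b_l}+2\tau .
\]
Choose $k$ so that $\beta^*=\beta_{b_k}$ is largest. As $d\ge3$, we get $\beta^*(1-\beta^*)\le2\tau$. So $\beta^*\le4\tau$ or $\beta^*\ge1-4\tau$. In the second case, the same inequality gives $\beta_{b_l}\ge1-6\tau$ for all $l$.

Thus the numbers $\beta_b$ with $B_{ab}>0$ are either all at most $4\tau$ or all at least $1-6\tau$. These two ranges are disjoint, and any two clusters are joined by an even walk. So one of the ranges contains every $\beta_b$. If it is the lower range, then
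\[
\big|\E\,\omega^{v(X)+v'(X_k)}\big|\le\beta_a+\tau\le5\tau
\]
for all $a$ and $k$. Averaging over $k$ with $b_k=b$ gives $\beta_{ab}(v,v')\le5\tau$. We conclude that \eqref{eq:small} implies
\begin{equation}\label{eq:alt}
\min_a\beta_a(v)\ge1-\epsilon\qquad\text{or}\qquad\max_{a,b:\,B_{ab}>0}\max\{\beta_a(v),\beta_{ab}(v,v')\}\le\epsilon .
\end{equation}

\paragraph*{Union bound} If a profile violates \eqref{eq:alt}, then \eqref{eq:small} fails, and we apply \eqref{eq:key}. There are at most $(dN+1)^{K^2p^8}$ profiles and $Q^2$ choices of $(y,y')$. At most $\exp(\sum_an_ah_a)$ pairs $(v,v')$ share given empirical laws on the clusters, so
\[
\sum_{v,v'}\exp\Big(-\sum_an_ah_a\Big)\le(N+1)^{Kp^2}.
\]
Hence, except with the probability \eqref{eq:dich}, every listed pair satisfies \eqref{eq:alt}.

It remains to check that the first case of \eqref{eq:alt} implies (i). For independent uniform $i,i'\in\C_a$,
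\[
2\epsilon\ge1-\beta_a(v)^2=\E\Big[1-\cos\frac{2\pi(v_i-v_{i'})}{p}\Big]\ge\frac8{p^2}\,\Prob(v_i\ne v_{i'}).
\]
The fraction of $\C_a$ on which $v$ differs from its most frequent value is at most $\Prob(v_i\ne v_{i'})$, and hence at most $p^2\epsilon/4$. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

The deterministic space $MU$ projects injectively onto some set of at most $K$ coordinates. Except with probability $O(K/n)=O(1/p)$, the fourteen endpoints are distinct and avoid this set. In that case $MU\cap\Q^S=\{0\}$. Condition on such reference edges, including their half-edges. Then $\bar L_S$ is fixed, and the configuration is uniform among the admissible ones containing seven given pairs.

Fix $t\in\F_p^N$ with support $T$. Let $s=|T|$ and $j=|T\cap S|$, where $1\le s\le p^{-36}N$. If $Mt\in\bar L_S$, then $y=Pt$ has at most $ds$ nonzero coordinates and lies in the fixed affine space $\bar L_S-Wt$. A vector of this space is determined by its entries on a fixed set of at most $K+14<p$ coordinates. So there are at most $p^{2ds}$ candidates for $y$. Fix one of them.

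There are $ds-j$ unexposed half-edges at $T$. Expose their partners one pair at a time. Call a step a \emph{hit} if the partner lies at a node of $T\cup S\cup\operatorname{supp}y$, or at a node reached in an earlier step. There are at most $s+14+2ds\le7ds$ such nodes, and at most $ds+7\le n/8$ pairs are ever exposed. By Lemma~\ref{lem:conf}(b), each step is a hit with conditional probability at most
\[
\frac{14d^2s}{n}\le\frac{14p^2s}{N}\le1 .
\]

Suppose that $Pt=y$. A step that is not a hit reaches a new node $k\notin T\cup S$ with $y_k=0$. This node must have a second neighbor in $T$, so a later hit lands at $k$. Thus there are at least as many hits landing outside $T$ as there are non-hits. Each of these steps uses one half-edge at $T$, while a hit landing inside $T$ uses two. So there are at least $(ds-j)/2$ hits among at most $ds$ steps, and
\[
\Prob(Pt=y)\le2^{ds}\Big(\frac{14p^2s}{N}\Big)^{(ds-j)/2}\le(8p)^{ds}\Big(\frac sN\Big)^{(ds-j)/2}.
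\]

The number of vectors $t$ with given $s$ and $j$ is at most $\binom{14}{j}\binom{N}{s-j}p^s\le\binom{14}{j}(ep)^s(N/s)^{s-j}$. Moreover,
\[
\frac{ds-j}{2}-(s-j)\ge\Big(\frac d2-1\Big)s\ge\frac{ds}{6}.
\]
Summing over $t$ and $y$, the failure probability is at most
\[
2^{14}\sum_{1\le s\le p^{-36}N}\Big(8e\,p^4\,(s/N)^{1/6}\Big)^{ds}\le2^{14}\sum_{s\ge1}p^{-3s}=O(1/p).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:gen}}

Apply Lemma~\ref{lem:dich} with $\epsilon=p^{-38}$ and the lists
\[
\mathcal Y(v)=\bigcup_{|S'|\le14}(\bar L_{S'}-Wv),\qquad Q=(N+1)^{14}p^{K+14}.
\]
By \eqref{eq:p}, the logarithm of the bound \eqref{eq:dich} is at most
\[
-\frac{p^{-77}N}{288}+16p^{-97}N+O(p^{10}\log N)\le-N^{1/5}.
\]
Here we used $p^{-77}N\ge N^{0.23}$ and $p^{10}\le N^{0.1}$. So the conclusions of Lemmas~\ref{lem:dich} and~\ref{lem:sparse} both hold with probability $1-O(1/p)$. Assume that they do.

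Let $V=U+\operatorname{span}\{v^1,\dots,v^r\}$, a subspace of $V_S$. The cluster indicators form a basis of $U\cap\Z^N$. The quotient $(V\cap\Z^N)/(U\cap\Z^N)$ is torsion-free, so we can extend them by vectors $x^1,\dots,x^r$ to a basis of $V\cap\Z^N$. Since $\Z^N/(V\cap\Z^N)$ is also torsion-free, these $K+r$ vectors stay linearly independent modulo $p$. Every $\F_p$-linear combination $x$ of their reductions satisfies $Mx\in\bar L_S$, and is therefore listed.

Let $x$ be a nontrivial combination of the reductions of $x^1,\dots,x^r$. Suppose that it satisfies alternative (i) of Lemma~\ref{lem:dich}. Subtracting a cluster-constant vector then gives a vector $t$ with at most $p^{-36}N$ nonzero coordinates and $Mt\in\bar L_S$. By linear independence $t\ne0$, which contradicts Lemma~\ref{lem:sparse}. So $x$ satisfies (ii).

Now let $(i,j)$ be uniform in $E_{a_*b_*}$, and consider the law of
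\[
(x^1_i,\dots,x^r_i,\,x^1_j,\dots,x^r_j)\bmod p .
\]
By (ii), applied to the type $(a_*,b_*)$ or $(b_*,a_*)$, each nontrivial Fourier coefficient of this law has modulus at most $\epsilon$. Each point of $\F_p^{2r}$ therefore has mass at most $p^{-2r}+\epsilon\le2p^{-2r}$.

On each cluster, $(v^1_i,\dots,v^r_i)$ is an invertible rational affine function of $(x^1_i,\dots,x^r_i)$. Substituting into $f$ gives a nonzero polynomial of the same degree. Scale it to have coprime integer coefficients, so that its reduction modulo $p$ is nonzero. By the Schwartz--Zippel lemma, this reduction has at most $\deg(f)\,p^{2r-1}$ zeros in $\F_p^{2r}$. Their total mass is at most $2\deg(f)/p$. \qed

\subsection{Proof of Lemma~\ref{lem:bad}}

Draw one more random edge $(i,j)$. Let $\mathcal B$ be the event that it forms a bad pair with each of $(k_0,l_0),\dots,(k_4,l_4)$. Given $P$ and $(i,j)$, these five edges are independent and identically distributed. By Jensen's inequality, $\Prob(\text{bad})^5\le\Prob(\mathcal B)$. It suffices to prove that $\Prob(\mathcal B)=O(1/p)$.

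Write $\kappa=\kappa(M)$. When $\kappa=1$, choose $z\in\ker M\setminus U$ as a function of $P$ alone. Apply Lemma~\ref{lem:gen} to $z$ and linear polynomials. It shows that, outside an event of probability $O(1/p)$, the vector $z$ takes each value on at most a fraction $2/p$ of $\C_{a_*}$. This property depends only on $P$. Given $P$, the nodes $i,k_0,\dots,k_6$ are independent and uniform in $\C_{a_*}$. So after discarding an event of probability $O(1/p)$, we may assume that
\begin{equation}\label{eq:distinct}
z_i,z_{k_0},\dots,z_{k_6}\text{ are distinct whenever }\kappa=1 .
\end{equation}

Now condition on $P$ and the reference edges. Assume that the conclusions of Lemma~\ref{lem:gen} hold and, if $\kappa=1$, that the $z_{k_r}$ are distinct. In each case below we exhibit a nonzero polynomial of degree at most $9$, in the entries at $i$ and $j$ of at most nine vectors of $V_S$ that are independent modulo $U$. The polynomial and the vectors do not depend on $(i,j)$, and the polynomial vanishes whenever $\mathcal B$ and \eqref{eq:distinct} hold. Lemma~\ref{lem:gen} then completes the proof.

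For $0\le r\le4$, let $u_r=e_i-e_{k_r}$ and $w_r=e_j-e_{l_r}$, and let $M_r$ be the corresponding matrix \eqref{eq:switch}. If $M_rx=0$, then
\begin{equation}\label{eq:null}
Mx=\xi_1u_r+\xi_2w_r,\qquad\text{where }\xi=(\xi_1,\xi_2)=(w_r\T x,\ u_r\T x).
\end{equation}

\paragraph*{Case $\kappa\ge2$} Take $z,z'\in\ker M$ independent modulo $U$. Consider
\[
(u_0\T z)(w_0\T z')-(u_0\T z')(w_0\T z)=(z_i-z_{k_0})(z'_j-z'_{l_0})-(z'_i-z'_{k_0})(z_j-z_{l_0}).
\]
This is a nonzero polynomial in $z_i,z'_i,z_j,z'_j$. Suppose that it does not vanish. Multiplying \eqref{eq:null}, with $r=0$, by $z\T$ and by $(z')\T$ gives $\xi=0$. Hence $\ker M_0\subseteq\ker M\cap u_0^\perp$, which is a proper subspace of $\ker M$. So $\kappa(M_0)<\kappa$, and $\mathcal B$ fails.

\paragraph*{Preparation for $\kappa\le1$} Let $M^+$ be the Moore--Penrose inverse of $M$, which is rational and symmetric. If $\kappa=0$, put $z=\rho=0$. If $\kappa=1$, put $\rho=(e_{k_5}-e_{k_6})/(z_{k_5}-z_{k_6})$, so that $\rho\in U^\perp$ and $z\T\rho=1$. For $x,y\in U^\perp$, define
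\[
\pi(y)=y-(z\T y)\rho,\qquad
\langle x,y\rangle=\pi(x)\T M^+\pi(y),\qquad
g(y)=M^+\pi(y)-\big(\rho\T M^+\pi(y)\big)z .
\]
The vector $\pi(y)$ is orthogonal to $U$ and to $z$, hence to $\ker M$, so it lies in the image of $M$. Therefore $Mg(y)=\pi(y)$. The form $\langle\cdot,\cdot\rangle$ is symmetric and bilinear, and $\langle x,y\rangle=x\T g(y)$.

For $1\le r\le4$, let
\[
g^r=g(e_{k_0}-e_{k_r})=g(u_r-u_0),\qquad \tilde g^r=g(e_{l_0}-e_{l_r})=g(w_r-w_0).
\]
These eight vectors do not depend on $(i,j)$. They lie in $V_S$, because $M$ maps them into $\Q^S$. We claim that, together with $z$ when $\kappa=1$, they are independent modulo $U$. Suppose that $\sum_r(c_rg^r+\tilde c_r\tilde g^r)+c_0z\in U$. Applying $M$ gives an element of $MU\cap\Q^S=\{0\}$. Its coordinates at $k_r$ and $l_r$ are $-c_r$ and $-\tilde c_r$, so these coefficients vanish. If $\kappa=1$, then $c_0=0$ as well, since $z\notin U$.

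Define the symmetric matrices
\[
\Gamma_r=\begin{pmatrix}\langle u_r,u_r\rangle&\langle u_r,w_r\rangle-1\\ \langle u_r,w_r\rangle-1&\langle w_r,w_r\rangle\end{pmatrix}.
\]
Expanding the bilinear form, we find for $1\le r\le4$ that
\begin{equation}\label{eq:X}
\Xi_r:=\Gamma_r-\Gamma_0=\begin{pmatrix}2g^r_i&\tilde g^r_i+g^r_j\\ \tilde g^r_i+g^r_j&2\tilde g^r_j\end{pmatrix}+\text{a symmetric matrix not depending on }(i,j).
\end{equation}
Regard the sixteen entries $g^r_i,\tilde g^r_i,g^r_j,\tilde g^r_j$ as free variables. Then \eqref{eq:X} is an affine map \emph{onto} the space of quadruples of symmetric $2\times2$ matrices. We have no control over $\Gamma_0$, which involves diagonal entries of $M^+$. But it has only three distinct entries, and we eliminate them using four equations.

\paragraph*{Case $\kappa=0$} On $\mathcal B$, each $M_r$ has a null vector $x\notin U$. Since $\ker M\subseteq U$, we have $\xi\ne0$ in \eqref{eq:null}, and $x\in M^+(\xi_1u_r+\xi_2w_r)+U$. Multiplying by $u_r\T$ and by $w_r\T$ gives $\Gamma_r\xi=0$. So $\det\Gamma_r=0$ for $0\le r\le4$. For $1\le r\le4$, this yields
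\[
0=\det(\Gamma_0+\Xi_r)-\det\Gamma_0=\Gamma_0^{22}\,\Xi_r^{11}-2\Gamma_0^{12}\,\Xi_r^{12}+\Gamma_0^{11}\,\Xi_r^{22}+\det\Xi_r ,
\]
where superscripts denote entries. Hence the $4\times4$ matrix with rows
\[
\big(\Xi_r^{11},\ \Xi_r^{12},\ \Xi_r^{22},\ \det\Xi_r\big),\qquad1\le r\le4,
\]
is singular. Its determinant is a polynomial of degree at most $5$ in the sixteen variables. This polynomial is nonzero, because the map \eqref{eq:X} is onto and the four functions $\Xi^{11},\Xi^{12},\Xi^{22},\det\Xi$ are linearly independent.

\paragraph*{Case $\kappa=1$} On $\mathcal B$, each $M_r$ again has a null vector $x\notin U$. By \eqref{eq:distinct}, $u_r\T z\ne0$. If $\xi$ were zero, then $x\in\ker M$, so $x\in cz+U$ for some $c\ne0$. This would give $\xi_2=c\,u_r\T z\ne0$, a contradiction. So $\xi\ne0$.

Multiplying \eqref{eq:null} by $z\T$ shows that $y=\xi_1u_r+\xi_2w_r$ is orthogonal to $z$. Thus $\xi$ is a nonzero multiple of
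\[
\zeta_r=(w_r\T z,\ -u_r\T z)=(z_j-z_{l_r},\ z_{k_r}-z_i).
\]
Moreover $\pi(y)=y=Mx$, so $\langle y,y\rangle=x\T Mx=2\xi_1\xi_2$. This says that $\xi\T\Gamma_r\xi=0$. Consequently
\[
\zeta_r\T\Gamma_0\zeta_r+\zeta_r\T\Xi_r\zeta_r=0,\qquad 1\le r\le4,
\]
and the $4\times4$ matrix with rows
\[
\big(\zeta_{r,1}^2,\ \zeta_{r,1}\zeta_{r,2},\ \zeta_{r,2}^2,\ \zeta_r\T\Xi_r\zeta_r\big),\qquad1\le r\le4,
\]
is singular. Its determinant is a polynomial of degree at most $9$ in $z_i$, $z_j$ and the sixteen variables.

To see that this polynomial is nonzero, note that the four points $(z_{k_r},z_{l_r})\in\Q^2$ are distinct. Give $(z_i,z_j)$ a value that lies on no line through two of them. Then $\zeta_1,\dots,\zeta_4$ are pairwise linearly independent, so the upper left $3\times3$ minor is a nonzero homogeneous Vandermonde determinant. Choose the other variables so that $\Xi_1=\Xi_2=\Xi_3=0$ and $\Xi_4=I$. The full determinant is then this minor times $\zeta_4\T\zeta_4>0$. \qed

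\end{document}
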